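# Simultaneous Reporting and a Square Law for Fair Resource Allocation with Private Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planner who rations a divisible resource, without money, among agents who privately know their demands and incur a known penalty $\alpha>0$ per unit of excess. The planner maximizes the expected minimum fill rate, and supply is a fraction $t$ of expected demand. With verified i.i.d. demands, a large market loses nothing by serving agents one at a time. We show that this fails when demands are private. For $t\le1/2$, the best worst-case guarantee of a deterministic dominant-strategy mechanism that collects all reports before allocating is $\Theta\big(\frac{\alpha}{1+\alpha}t^2\big)$. A mechanism based on hat guessing attains this order for every number of agents and every joint demand distribution. On the i.i.d. instances that prove the bound tight, every deterministic truthful mechanism that is sequential, obviously strategy-proof, or non-bossy obtains at most $e^{1-1/t}$ in the limit. When excess is harmless, the corresponding worst-case guarantees for $n\to\infty$ agents and fixed $t\le1/10$ are $\Theta(t^2/\log n)$ and $O(\log n/n)$.

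**Key words:** Fair rationing; incentive compatibility; mechanism design without transfers; obvious strategy-proofness; hat guessing

## 1. Introduction

Food banks and relief agencies often commit supplies to one recipient before hearing from the next (Lien et al. 2014). When needs can be verified, this practice has a good guarantee. If supply is a fraction $t\le1$ of expected total demand, a sequential policy achieves an expected minimum fill rate of at least $t/2$ under arbitrary correlation (Manshadi et al. 2023). With many i.i.d. demands it achieves $t-o(1)$, which is optimal even in hindsight.

In many of these settings, however, needs are self-reported. Salamat et al. (2026) introduced a model in which agents may exaggerate but dislike receiving too much, and characterized its deterministic incentive-compatible (IC) sequential mechanisms. Their first-best benchmark is also sequential. It therefore does not show whether a planner facing strategic agents should collect all requests before distributing anything.

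There is a natural argument that doing so is useless. Under dominant-strategy incentives, each agent chooses from a menu determined by the other reports. In a large i.i.d. market, those reports say nothing about the agent's demand and almost nothing new about total demand. This leads to our question:

> *How much fairness can an incentive-compatible mechanism guarantee, and how much of it is lost by allocating sequentially?*

### 1.1. Main Contributions

We use the preferences of Salamat et al. (2026), with overage penalty $\alpha$, and write $\theta=\alpha/(1+\alpha)$. The objective is the expected minimum fill rate. Mechanisms are deterministic unless stated otherwise.

- **A quadratic guarantee.** For $\alpha>0$, $t\le1$, and any number of agents with any joint demand distribution, some IC mechanism with simultaneous reports achieves $\Omega(\theta t^2)$ (Theorem 1). The argument above overlooks that other reports can make the agents' good outcomes *coincide*. We arrange this with a checksum.

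- **Optimality.** For $t\le1/2$, no IC mechanism guarantees more than $O(\theta t^2)$, even for i.i.d. demands (Theorem 2). For large budgets and $t\to0$, we also find the best guaranteed probability that all fill rates reach a fixed fraction of $t$, including its leading constant.

- **An exponential separation.** On the same i.i.d. instances, sequential mechanisms achieve at most $e^{1-1/t}$ in the limit, even with an adaptive visiting order. The bound holds for every obviously strategy-proof mechanism and every non-bossy IC mechanism (Theorem 3). For the former class we prove a product inequality that rules out such coincidences.

- **Rationing without an overage penalty.** For $\alpha=0$, fixed $t\le1/10$, and $n\to\infty$ agents, the optimal guarantee is $\Theta(t^2/\log n)$. It is attained by a mechanism that is truthful for all single-peaked preferences. The restricted classes guarantee only $O(\log n/n)$ (Theorem 4). At $\alpha=0$ they are also strictly suboptimal in large i.i.d. markets for *every* continuous positive demand density (Theorem 5).

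These are guarantees in expectation. Our main mechanism gives every agent a fill rate of order $t$ with probability of order $\theta t$, and Theorem 2 shows that this small probability is unavoidable.

### 1.2. Related Work

**Sequential fair allocation.** Lien et al. (2014), Manshadi et al. (2023), and Gao et al. (2026) study fill-rate fairness with observed demands. The closest work is Salamat et al. (2026). We use their characterization of single-agent IC rules, which parallels the delegation result of Melumad and Shibano (1991). They propose the choice of visiting order as a further direction. Theorem 3 shows that no choice of order closes the gap to simultaneous reporting.

**Strategy-proof rationing and simple mechanisms.** Sprumont (1991) and Barberà et al. (1997) characterize strategy-proof division rules under efficiency and other axioms. Cachon and Lariviere (1999) study order inflation under rationing. Non-bossiness is due to Satterthwaite and Sonnenschein (1981); see also Paes Leme et al. (2023). Obvious strategy-proofness is due to Li (2017). Ron (2023) and Ron and Schoepflin (2025) separate it from dominant-strategy truthfulness for welfare in auctions. Our separation uses no money and holds with i.i.d. scalar types.

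**Hat guessing.** Guessing one's hat color from a modular sum is classical (Butler et al. 2008), as is the use of linear codes in hat games (Lenstra and Seroussi 2002). Aggarwal et al. (2011) use hat puzzles to derandomize auctions by spreading correct guesses evenly over profiles. We concentrate correct guesses on the same profiles, and scatter incorrect ones with a random linear hash (Carter and Wegman 1979). Our hard distribution is a version of the equal-revenue distribution from auction theory. The induction in Lemma 3 resembles the direct product argument for fair decision trees in Shaltiel (2003).

## 2. Preliminaries

**Model primitives.** An instance consists of $n$ agents, a budget $B>0$, and a known joint distribution of demands $\mathbf d\in[0,1]^n$. Let $D=\sum_i d_i$. The instance has *tightness at least $t$* if $B\ge t\,\mathbb E[D]$. A mechanism is a Borel map $\mathbf x:[0,1]^n\to[0,1]^n$ with $\sum_i x_i\le B$ at every profile. Inventory may be left unused.

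**Agent utility.** An agent with demand $d$ who receives $x$ has utility
$$u(x,d)=\min\{x,d\}-\alpha\max\{x-d,0\}.$$
We assume $\alpha>0$ until Section 6. An agent's *favorite* in a closed set is its utility-maximizing element, with ties broken downward.

**Incentive compatibility.** A Borel rule $y:[0,1]\to[0,1]$ is IC if $u(y(d),d)\ge u(y(d'),d)$ for all $d,d'$. A mechanism is IC if $x_i(\cdot,\mathbf d_{-i})$ is an IC rule for every $i$ and $\mathbf d_{-i}$.

By Theorem 1 of Salamat et al. (2026), an IC rule is nondecreasing and is described by a closed set $\mathcal X$. Demands in $\mathcal X$ are met exactly. Demands below or above all of $\mathcal X$ receive its minimum or maximum, respectively. In a gap $(a,b)$ of $\mathcal X$, demands below $\tau=a+\theta(b-a)$ receive $a$, demands above $\tau$ receive $b$, and demand $\tau$ receives either.

**Definition 1.** An IC mechanism is **non-bossy** if an agent who changes its report without changing its own allocation changes no one's allocation.

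It is **obviously IC** if every product $T=\prod_jT_j$ of nonempty finite sets of demands, other than a single point, admits an agent $i$ and a partition of $T_i$ into at least two parts such that
$$u(x_i(\mathbf d),d_i)\ge u(x_i(\mathbf d'),d_i)\tag{1}$$
whenever $\mathbf d,\mathbf d'\in T$ and $d_i,d_i'$ lie in different parts.

A *sequential* mechanism repeatedly chooses an unvisited agent and an IC rule, both as functions of past reports, and allocates irrevocably. It is obviously IC: take the first visited agent with $|T_i|\ge2$ and split $T_i$ into singletons.

More generally, Definition 1 covers every mechanism implemented in obviously dominant strategies (Li 2017) by a deterministic protocol with finite plays. Follow the play until the profiles in $T$ first diverge, and partition the moving agent's types by their actions. If they never diverge, any partition works.

**Planner's objective.** Agent $i$'s fill rate is $\beta_i=\min\{x_i/d_i,1\}$, with $\beta_i=1$ if $d_i=0$. The planner maximizes $\mathbb E[M]$, where $M=\min_i\beta_i$. On a fixed instance, a lottery over deterministic mechanisms is no better than the best of them.

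For sequential mechanisms, Salamat et al. (2026) use the nested objective $V^{\mathbf x}=\mathbb E[\beta_1\wedge\mathbb E[\beta_2\wedge\cdots]]$. For every $v\in(0,1)$,
$$V^{\mathbf x}\le v+\Pr(M\ge v).\tag{2}$$
Indeed, backward induction bounds the nested term starting at $\beta_i$ by $v+\Pr(\min_{j\ge i}\beta_j\ge v\mid d_1,\dots,d_i)$. Theorem 3 will therefore apply to their objective as well.

## 3. A Checksum Mechanism

Our first result constructs a lottery over IC mechanisms that works at every profile with bounded total demand.

**Theorem 1.** *Let $\alpha>0$.*

*(a) For all $n$, $B$, and $t\in(0,1]$, there is a lottery over IC mechanisms with $\mathbb E[M]\ge\theta t^2/800$ at every profile with $D\le B/t$. Consequently, every instance with tightness at least $t$ has a deterministic IC mechanism with $\mathbb E[M]\ge\theta t^2/6400$.*

*(b) Fix $\delta>0$ and $\varepsilon\in(0,1)$. For all sufficiently small $t$, and then all sufficiently large $B$ and all $n$, there is a lottery over IC mechanisms such that every profile with $D\le B/t$ satisfies*
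$$\Pr\Big(M\ge(1-\varepsilon)\frac{t\delta}{e^\delta-1}\Big)\ge(1-\varepsilon)\,\theta t\delta .$$

The mechanism guesses the scale of each demand from the other reports. It then offers a sparse menu suited to that guess. Either all guesses are right or all are wrong, and the errors are scattered so that few agents find a generous offer.

**Guesses.** Fix $r>1$, a target $v\in(0,1/r]$, and a prime $q$ such that $\rho:=r^q$ satisfies $\theta v\rho\ge1$. Draw independent uniform seeds $s\in\mathbb Z_q$, $\kappa_i\in\mathbb Z_q\setminus\{0\}$, and $\xi_i\in[0,1)$. The *level* and *rounded demand* of agent $i$ are
$$h_i=\lceil\log_r d_i-\xi_i\rceil,\qquad \bar d_i=r^{h_i+\xi_i}\in[d_i,rd_i),$$
with $h_i=\bar d_i=0$ if $d_i=0$. Working modulo $q$, define the checksum and the guesses by
$$S=s-\sum_j\kappa_jh_j,\qquad g_i=\kappa_i^{-1}\Big(s-\sum_{j\ne i}\kappa_jh_j\Big)=h_i+\kappa_i^{-1}S.\tag{3}$$
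The guess $g_i$ does not depend on $d_i$. At any fixed profile, $S$ is uniform and independent of $(\kappa,\xi)$.

**Tentative allocations.** Let $A=\min\{1,vrB/t\}$. Agent $i$'s *rungs* are the numbers $vr^{k+\xi_i}\le A$ with $k\equiv g_i\pmod q$. Its tentative allocation $y_i$ is its favorite among its rungs and $0$. We have
$$y_i\le d_i/\theta,\qquad\text{and}\qquad y_i=v\bar d_i\ \text{ if }S=0\text{ and }d_i\le B/t.\tag{4}$$
The first claim holds because amounts above $d_i/\theta$ have negative utility. For the second, if $d_i>0$ then $v\bar d_i\le\min\{d_i,A\}$ is a rung. Every higher rung is at least $\rho vd_i\ge d_i/\theta$ and so has nonpositive utility.

**Enforcing the budget.** Give agent $j$ the index $p_j=y_j^2/\bar d_j$, with $p_j=0$ if $d_j=0$, and define
$$\Lambda_i(\mathbf d)=\sum_{j:\,p_j\le p_i}y_j+\frac1{\theta\rho}\sum_{j\ne i}d_j .$$
A rung $a$ of agent $i$ is *safe* if $\Lambda_i(d',\mathbf d_{-i})\le B$ for every report $d'$ whose tentative allocation is $a$. This amounts to one condition for each level of $d'$.

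The final menu consists of $0$ and each rung $a$ such that all rungs up to and including $a$ are safe. The allocation $x_i$ is the agent's favorite in this menu.

**Lemma 1.** *For every seed, this mechanism is IC and respects the budget at every profile.*

*Proof.* Agent $i$'s final menu does not depend on $d_i$, so the mechanism is IC. Each agent either keeps $y_j$ or receives at most $y_j/\rho\le d_j/(\theta\rho)$.

If some agent keeps a positive tentative allocation, let $i$ be one with the largest index. Then $\sum_jx_j\le\Lambda_i(\mathbf d)\le B$.

Otherwise $x_j\le d_j/(\theta\rho)$ for all $j$. If some $x_i=a$ is positive, then $a$ is safe, and the report $a$ selects it. Hence $\sum_jx_j\le\Lambda_i(a,\mathbf d_{-i})\le B$. ∎

*Proof of Theorem 1(a).* Take $r=2$ and $v=t/8$. By Bertrand's postulate, there is a prime $q$ with $q-1\ge32/(\theta t)$ and $q\le66/(\theta t)$. Then $\theta v\rho\ge\theta vq\ge1$.

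Fix a profile with $D\le B/t$. Condition on $\xi$ and on $S=0$, which leaves the $\kappa_j$ independent and uniform. Write $a_j=v\bar d_j$. Then
$$\sum_ja_j\le B/4,\qquad D/(\theta\rho)\le vD\le B/8.\tag{5}$$
By (4), we have $M\ge v$ if every rung $a\le a_i$ of every agent $i$ is safe.

**Step 1: Listing the tests.** A *test* is a triple $(i,a,h')$, where $a\le a_i$ is a rung of $i$ and $h'$ is the level of a report selecting $a$. Under our conditioning, the list of tests is deterministic. In a test, agent $i$'s index is $K=a^2/2^{h'+\xi_i}$.

Reports selecting $a$ are at least $\theta a$, so the values of $K$ for a fixed rung sum to at most $2a/\theta$. The rungs up to $a_i$ sum to at most $2a_i$. By (5),
$$\sum_{\text{tests}}K\le B/\theta.\tag{6}$$

**Step 2: Bounding the failure probability of one test.** If $h'\equiv h_i\pmod q$, the checksum remains zero and the test passes by (5).

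Otherwise the checksum becomes $\kappa_i(h_i-h')\ne0$. Given $\kappa_i$, equation (3) makes the guesses $g_j$, $j\ne i$, independent, each uniform on $q-1$ residues. Different guesses have disjoint sets of rungs. Thus, at the profile of the test, $y_j$ equals each number $v2^{k+\xi_j}$ with probability at most $1/(q-1)$. Summing geometric series gives
$$\mathbb E[y_j]\le\frac{2d_j}{\theta(q-1)},\qquad \mathbb E\big[y_j^2\mathbf 1\{p_j\le K\}\big]\le\frac{4K\bar d_j}{3(q-1)}\le\frac{8Kd_j}{3(q-1)}.$$

Let $W=\sum_{j\ne i}y_j\mathbf 1\{p_j\le K\}$. Since $D/(q-1)\le\theta B/32$, we obtain $\mathbb E[W]\le B/16$ and $\operatorname{Var}(W)\le\theta KB/12$. By (5), the test fails only if $W>5B/8$, and hence only if $W-\mathbb E[W]>B/2$. Chebyshev's inequality bounds this probability by $\theta K/(3B)$.

**Step 3: Combining the tests.** By (6), all tests pass with probability at least $2/3$. Removing the conditioning,
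$$\mathbb E[M]\ge\frac t8\cdot\frac23\cdot\frac{\theta t}{66}\ge\frac{\theta t^2}{800}.$$
For an instance with tightness at least $t$, Markov's inequality gives $\Pr(D\le2B/t)\ge1/2$. Use the construction with $t/2$ in place of $t$, and fix a seed that does at least as well as the average. ∎

*Proof of Theorem 1(b).* Set $r=e^\delta$, $t'=t(1-2t)$, and $v=t'\delta/(r-1)$. Let $q$ be the least prime with $q-1\ge1/(\theta t'\delta)$. For small $t$ we have $t'\le vr\le1$. Since $\rho\ge re^{1/(\theta t')}$, we have $\theta v\rho\ge1$. The inequality $e^z\ge z^2$ for $z\ge0$ also gives $D/(\theta\rho)\le tB$.

For $\sigma\in\mathbb Z_q$, let $y_j(\sigma)$ be agent $j$'s tentative allocation under the guess $h_j+\kappa_j^{-1}\sigma$. We claim that $\mathbb E[y_j(\sigma)]\le t'd_j$.

For $\sigma=0$, this follows from (4), because $\log_r(\bar d_j/d_j)$ is uniform on $[0,1)$.

For $\sigma\ne0$, first suppose that the guess is uniform on all of $\mathbb Z_q$ and that the ceiling $A$ is absent. The favorite is then the unique rung in $[wd_j,\rho wd_j)$, where $w=(1+\alpha)/(1+\alpha\rho)$, and its logarithm is uniformly distributed. Its mean is
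$$d_j\,\frac{w(\rho-1)}{\ln\rho}\le\frac{d_j}{\theta q\delta}.$$
Restoring the ceiling can only lower the favorite. Excluding one residue increases the mean by a factor of at most $q/(q-1)$. This proves the claim.

For each $\sigma$, the variables $y_j(\sigma)\in[0,1]$ are independent. Their sum has mean at most $(1-2t)B$ and variance at most $B$. For $B>1/t$, all $q$ sums are therefore at most $(1-t)B-1$ with probability at least $1-qB/(tB-1)^2$.

On this event every rung is safe, and the event is independent of $S$. Hence $\Pr(M\ge v)\ge(1-o(1))/q$ as $B\to\infty$. Finally, the prime number theorem gives $q\sim1/(\theta t\delta)$ as $t\to0$. ∎

## 4. Optimality of the Square Law

We now show that Theorem 1 is tight already for i.i.d. demands. For $\eta\in(0,1)$, let $L=\ln(1/\eta)$ and consider the density
$$f_\eta(d)=\frac1{Z\max\{d,\eta\}^2}\quad\text{on }[0,1],\qquad Z=\frac2\eta-1 .$$
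It is continuous and positive, as Salamat et al. (2026) require. Its mean is $\mu=(L+1/2)/Z$, so $\eta/\mu\le2/L$.

Let $\mathcal I(t,\eta,n)$ be the instance with $n$ i.i.d. demands from $f_\eta$ and budget $B=tn\mu$. We write $\overline{\lim}$ for $\limsup_{\eta\to0}\limsup_{n\to\infty}$.

**Theorem 2.** *Let $\alpha>0$, $t\in(0,1)$, and $\delta>0$. On $\mathcal I(t,\eta,n)$, with suprema over all IC mechanisms,*
$$\overline{\lim}\,\sup\Pr\Big(M\ge\frac{t\delta}{e^\delta-1}\Big)\le\frac{\theta t\delta}{(1-t)^2},\qquad \overline{\lim}\,\sup\mathbb E[M]\le\frac{\pi^2}6\cdot\frac{\theta t^2}{(1-t)^2}.$$

The proof uses the following lemma. It says that a menu can ration some demands only by spending resources on others.

**Lemma 2.** *Let $0<v<R\le1$, $\psi(z)=(R-z)\mathbf 1\{v\le z\le R\}$, and $I=\int_v^R\psi(z)\,dz/z$. For $d\sim f_\eta$ and every IC rule $y$,*
$$\mathbb E\big[d\,\psi(y(d)/d)\big]\le\frac{I\theta}{1-v}\,\mathbb E[y(d)]+\frac{2I+1}Z.$$

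*Proof.* Multiply both sides by $Z$. Demands below $\eta$ contribute at most $1/2$ to the left side. Other demands contribute only if $y(d)<d$, so they lie above the menu or in the lower part of a gap.

On such an interval the allocation is a constant $a$. If $a=0$ the contribution is zero. Otherwise the substitution $z=a/d$ turns it into an integral of $\psi(z)/z$, so it is at most $I$. We use this bound for the interval above the menu and for the gap containing $\eta$, if there is one.

Consider a gap $(a,b)$ with $a\ge\eta$ and cutoff $\tau$, and put $w=a/\tau$. The function $\psi(z)/z$ vanishes below $v$ and is nonincreasing on $[v,1]$. The gap therefore contributes
$$\int_w^1\psi(z)\frac{dz}z\le I\,\frac{1-w}{1-v}.$$
Its contribution to $Z\,\mathbb E[y(d)]$ is
$$a\Big(\frac1a-\frac1\tau\Big)+b\Big(\frac1\tau-\frac1b\Big)=\frac{b-a}\tau=\frac{1-w}\theta .$$
Summing over the gaps proves the lemma. ∎

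*Proof of Theorem 2.* Let $v=t\delta/(e^\delta-1)$ and $R=\min\{1,ve^\delta\}$, so that $v<t<R$. On the event $M\ge v$, every agent satisfies $d_i\psi(x_i/d_i)\ge Rd_i-x_i$. Hence
$$(RD-B)\,\mathbf 1\{M\ge v\}\le\sum_id_i\psi(x_i/d_i).$$
Take expectations, apply Lemma 2 conditionally on each $\mathbf d_{-i}$, and use $\mathbb E|D-n\mu|\le\sqrt n$. Dividing by $n\mu$ gives
$$(R-t)\Pr(M\ge v)\le\frac{I\theta t}{1-v}+\frac{2I+1}L+\frac1{\mu\sqrt n}.$$
If $R=ve^\delta$, then $I=R\delta-(R-v)=(R-t)\delta$. Otherwise $R=1$ and $I\le\ln(1/v)\le\delta$. In both cases $I/(R-t)\le\delta/(1-t)$. Since $v<t$, the first bound follows.

For $v>t$, the event $M\ge v$ implies $D\le B/v$, which has vanishing probability. Now integrate the tail bounds over $v$, using the reverse Fatou lemma for each limit. With $\delta(v)$ the inverse of $\delta\mapsto t\delta/(e^\delta-1)$,
$$\int_0^t\delta(v)\,dv=\int_0^\infty\frac{t\delta}{e^\delta-1}\,d\delta=\frac{\pi^2t}6 .$$
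This gives the second bound. ∎

The tail bounds in Theorems 1(b) and 2 agree to first order as $t\to0$. For the expectation, take $\delta=1.6$ in Theorem 1(b). For fixed $\alpha$ and $t\to0$, the limiting optimum on these instances then lies between $(0.647-o(1))\theta t^2$ and $(1.645+o(1))\theta t^2$. We do not determine this constant.

Over all instances, the exponent $2$ cannot be improved even if truthfulness is required only in expectation.

**Proposition 1.** *For $t\le1/2$, there is an instance with correlated demands and tightness at least $t$ on which $\mathbb E[M]\le4t^2$ for every randomized mechanism in which truthful reporting maximizes expected utility against all reports of the others.*

*Proof.* Let $B=2t$ and $n=\lfloor1/(2t)\rfloor+1$. One uniformly chosen agent has demand $1$ and the others have demand $B$, so $D\le2=B/t$. Both types have utility $x$ on $[0,B]$. An agent's expected allocation must therefore be the same under both reports. It follows that
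$$\mathbb E[M]\le\frac1n\sum_i\mathbb E[x_i(B,\dots,B)]\le\frac Bn\le4t^2.\qquad∎$$

## 5. Limits of Sequential and Non-Bossy Mechanisms

In the checksum mechanism, a report can change other agents' menus without changing the reporter's own allocation. The next result shows that this feature is necessary. It also shows that no obviously strategy-proof protocol can reproduce the guarantee.

**Theorem 3.** *Let $\alpha>0$, $t\in(0,1)$, and $e^{1-1/t}<v<1$. For all sufficiently small $\eta$, on $\mathcal I(t,\eta,n)$, we have $\Pr(M\ge v)\to0$ as $n\to\infty$, uniformly over IC mechanisms that are obviously IC or non-bossy. Hence $\overline{\lim}\,\sup\mathbb E[M]\le e^{1-1/t}$ over these mechanisms. The same bound holds for the nested objective of sequential mechanisms.*

We first prove a product inequality. It holds for $\alpha=0$ as well.

**Lemma 3.** *Let demands be i.i.d. and let $G:[0,1]^2\to[0,\infty)$ be bounded and Borel. Suppose that, for every IC rule $y$, the function $d\mapsto G(d,y(d))$ has mean at most $\gamma$ and total variation at most a fixed $V<\infty$. Then every obviously IC mechanism satisfies*
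$$\mathbb E\Big[\prod_iG(d_i,x_i(\mathbf d))\Big]\le\gamma^n.$$

*Proof.* First consider independent demands with finite supports. Let $T=\prod_jT_j$ be a product of nonempty subsets of the supports. Call a map $y$ on $T_i$ *admissible* if it satisfies the incentive constraints within $T_i$ and
$$y(d_i)\in\{x_i(d_i,\mathbf d_{-i}):\mathbf d_{-i}\in T_{-i}\}\quad\text{for all }d_i\in T_i .$$
Fixing any $\mathbf d_{-i}$ gives such a map. Let $\Psi_i(T)$ be the maximum of $\mathbb E[G(d_i,y(d_i))\mid d_i\in T_i]$ over admissible maps. We show by induction on $|T|$ that
$$\mathbb E\Big[\prod_jG(d_j,x_j)\,\Big|\,\mathbf d\in T\Big]\le\prod_j\Psi_j(T).\tag{7}$$

This is an equality when $T$ is a point. Otherwise, split $T_i$ as in Definition 1. Let $T^k$ be the resulting products and $\pi_k$ their conditional probabilities.

For $j\ne i$, a map admissible for $T^k$ is admissible for $T$, so $\Psi_j(T^k)\le\Psi_j(T)$. For agent $i$, combine the maximizing maps of the different parts into one map on $T_i$. It is admissible by (1), so $\sum_k\pi_k\Psi_i(T^k)\le\Psi_i(T)$. Averaging the induction hypothesis over $k$ gives (7).

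For a general distribution with quantile function $Q$, write $d_i=Q((k_i+U_i)/N)$. Here the $k_i\in\{0,\dots,N-1\}$ and $U_i\in(0,1)$ are independent and uniform. Given the $U_i$, the supports are finite.

An admissible map extends to an IC rule by giving every other demand its favorite in the map's range. By the variation bound, the $N$-point average of $G$ under this rule is within $V/N$ of its mean. Thus (7) bounds the expectation by $(\gamma+V/N)^n$, and we let $N\to\infty$. ∎

*Proof of Theorem 3.* Let $H=1+\ln(1/v)$, so that $Ht<1$, and define
$$\phi(d,y)=\min\{d,y/v\}-H(y+\eta).$$
Since $\eta/\mu\le2/L$, the constant $c=\mu-H(t\mu+\eta)$ is positive for small $\eta$. On the event $M\ge v$,
$$\sum_i\phi(d_i,x_i)\ge D-H(B+n\eta)=D-n\mu+cn.\tag{8}$$

**Step 1: A single agent.** Let $y$ be an IC rule. Where $y(d)\ge d$, we have $\phi\le0$. The remaining demands form countably many intervals $J_a=\{d>a:y(d)=a\}$, each with left endpoint $a$.

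Put $a_+=\max\{a,\eta\}$. For $z\ge a_+$ we have $\Pr(d>z\mid d>a_+)\le a_+/z$. Hence any interval $J$ with left endpoint $a$ satisfies
$$\mathbb E[\min\{d,a/v\}\mid d\in J]\le\mathbb E[\min\{d,a_+/v\}\mid d>a_+]\le a_++\int_{a_+}^{a_+/v}\frac{a_+}z\,dz=Ha_+ .$$
So $\phi(d,y(d))$ has nonpositive expectation on every initial segment of $J_a$. In particular, its overall mean is nonpositive.

**Step 2: Obviously IC mechanisms.** The function $\phi$ takes values in $[-2H,1]$. Along any IC rule its variation is at most $1+H$, because the rule is nondecreasing. Hoeffding's lemma and Lemma 3, with $G=e^{\lambda\phi}$, give
$$\mathbb E\big[e^{\lambda\sum_i\phi(d_i,x_i)}\big]\le e^{9n\lambda^2H^2/8}\qquad(\lambda>0).$$
Therefore $\Pr(\sum_i\phi(d_i,x_i)\ge cn/2)\le e^{-c^2n/(18H^2)}$. Also $\Pr(D-n\mu<-cn/2)\le e^{-c^2n/2}$. By (8), $\Pr(M\ge v)$ is at most the sum of these two bounds.

**Step 3: Non-bossy mechanisms.** Fix $i$ and $\mathbf d_{-i}$. As $d_i$ ranges over an interval $J_a$, the whole allocation vector is constant. The event $M\ge v$ therefore meets $J_a$ either in the empty set or in $J_a\cap(a,a/v]$.

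By Step 1, $\mathbb E[\phi(d_i,x_i)\mathbf 1\{M\ge v\}]\le0$. Summing over $i$ and using (8) gives
$$cn\Pr(M\ge v)\le\mathbb E|D-n\mu|\le\sqrt n .$$

In both cases $\Pr(M\ge v)\to0$ uniformly. The remaining claims follow from $\mathbb E[M]\le v+\Pr(M\ge v)$ and (2). ∎

On these instances, a planner who observes demands can allocate $(t-\varepsilon)d_i$ on arrival and obtain $t-\varepsilon-o(1)$. The limiting gap between sequential and simultaneous allocation is thus caused entirely by incentives.

## 6. Rationing without an Overage Penalty

We finally consider $\alpha=0$. An IC rule with $C=\sup y$ then satisfies $\min\{y(d),d\}=\min\{C,d\}$, and we call $C$ its cap.

This case also covers a planner who asks only for demands and knows only that preferences are single-peaked, as in Sprumont (1991). The mechanisms below have the *cap form* $x_i=\min\{d_i,C_i(\mathbf d_{-i})\}$, which is truthful for all such preferences. Conversely, a mechanism that is IC for every $\alpha>0$ is IC at $\alpha=0$ by continuity. The same holds for obvious incentive compatibility, since a finite product has finitely many splits. The non-bossy class includes the uniform rule, which rations with one common cap.

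**Theorem 4.** *Let $\alpha=0$, $0<t\le1/10$, and $n\ge64$.*

*(a) For every $B$, some lottery over cap mechanisms has $\mathbb E[M]\ge t^2/(800\lceil\log_2n\rceil)$ at every profile with $D\le B/t$. On every instance with tightness at least $t$, some deterministic cap mechanism achieves at least one eighth of this bound.*

*(b) On some i.i.d. instance with tightness at least $t$, every IC mechanism has*
$$\mathbb E[M]\le\frac{128t^2}{\lfloor(\log_2n)/3\rfloor}+4n^{-1/3}.$$

*(c) On some i.i.d. instance with tightness at least $t$, every IC mechanism that is obviously IC or non-bossy has $\mathbb E[M]\le(8\ln n+1)/n$.*

Part (c) relies on the following lemma.

**Lemma 4.** *Let $\alpha=0$ and let demands be i.i.d. with distribution function $F$. Fix $0<c\le b<1$ with $F(b)>0$, and let $\mathcal R=\{i:x_i<\min\{d_i,c\}\}$. Every IC mechanism that is obviously IC or non-bossy satisfies, for all $k\ge0$,*
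$$\Pr\big(|\mathcal R|\ge k\text{ and }d_i\le b\text{ for all }i\in\mathcal R\big)\le F(b)^k.$$

*Proof.* Let $G(d,y)=1$ if $y\ge\min\{d,c\}$, and $G(d,y)=\mathbf 1\{d\le b\}/F(b)$ otherwise. Along a rule with cap $C\ge c$, we have $G\equiv1$. For $C<c$, its mean is $F(C)+(F(b)-F(C))/F(b)\le1$, and its variation is at most $2/F(b)$. Lemma 3 and Markov's inequality prove the obviously IC case.

In a non-bossy mechanism, raising the demand of an agent in $\mathcal R$ changes neither the allocation nor $\mathcal R$. For each fixed set $U$, the event $\{\mathcal R=U\}$ is thus increasing in $(d_i)_{i\in U}$. Under a product measure, an increasing event and a decreasing event are negatively correlated (Harris's inequality). Conditioning on the other demands gives
$$\Pr(\mathcal R=U,\ d_i\le b\text{ for all }i\in U)\le F(b)^{|U|}\Pr(\mathcal R=U).$$
Sum over sets with $|U|\ge k$. ∎

*Proof of Theorem 4.* **Part (a).** Let $m=\lceil\log_2n\rceil$, $v=t/8$, and $c_0=B/(4n)$. Round each positive $d_i$ up to a power of two $\bar d_i$. The interval $(c_0,B/4]$ contains at most $m$ numbers of the form $v2^k$; list them as $c_1,\dots,c_{m'}$. Set $h_i=\ell$ if $v\bar d_i=c_\ell$ for some $\ell\ge1$, and $h_i=0$ otherwise.

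Choose a prime $q\le66m/t$ with $q-1\ge32m/t$, and define guesses by (3). The tentative cap is $C_i=c_{g_i}$ if $1\le g_i\le m'$, and $C_i=0$ otherwise. Let $y_i=\min\{d_i,C_i\}$ and $p_i=y_i^2/\bar d_i$, with $p_i=0$ at zero demand.

Call $C_i$ safe if $\sum_{j:\,p_j\le p_i}y_j\le3B/4$ at $(d',\mathbf d_{-i})$ for every $d'$. The final cap is $\max\{c_0,C_i\}$ if $C_i$ is safe, and $c_0$ otherwise. It does not depend on $d_i$. Considering the safe agent with the largest index shows that the total allocation is at most $nc_0+3B/4=B$.

Fix a profile with $D\le B/t$ and condition on $S=0$. Then $\sum_iC_i\le B/4$, and $M\ge v$ if every positive $C_i$ is safe. A report of zero always passes the safety condition. Reports of agent $i$ that round to $2^k$ share one label and have index at most $K=\min\{2^k,C_i\}^2/2^k$. These values sum over $k$ to at most $4C_i$, and over all $i$ and $k$ to at most $B$.

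If the label is unchanged, the condition holds. Otherwise the $y_j$, $j\ne i$, are independent, and each is nonzero with probability at most $m/(q-1)\le t/32$. Thus $W=\sum_{j\ne i}y_j\mathbf 1\{p_j\le K\}$ has mean at most $B/32$ and variance at most $KB/16$. Failure requires $W>B/2$, which by Chebyshev's inequality has probability at most $K/(3B)$.

All positive caps are therefore safe with probability at least $2/3$, and $\mathbb E[M]\ge2v/(3q)\ge t^2/(800m)$. The deterministic claim follows as in Theorem 1(a).

**Part (b).** Let $m=\lfloor(\log_2n)/3\rfloor\ge2$ and $\varepsilon=4^{-m}$. A demand equals $2^{-k}$ with probability $\varepsilon2^k/m$ for $k=1,\dots,m$, in which case we call it large. Otherwise it equals $\varepsilon$. The mean is at most $2\varepsilon$, and we take $B=2tn\varepsilon$.

Let $C_i$ be the cap of $x_i(\cdot,\mathbf d_{-i})$. An agent with $C_i\ge\varepsilon$ receives at least $\varepsilon$, so $\sum_i\Pr(C_i\ge\varepsilon)\le2tn$. The total large demand $D_+$ has mean $n\varepsilon$ and variance at most $n\varepsilon/m$. Hence $\Pr(D_+<n\varepsilon/2)\le2n^{-1/3}$.

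Suppose that $D_+\ge n\varepsilon/2$ and $M\ge2^{-m}$. Agents with $x_i>8td_i$ have total demand at most $n\varepsilon/4$. The other large agents therefore have total demand at least $n\varepsilon/4$. Since $8t<1$, each of them receives $x_i=C_i\ge Md_i\ge\varepsilon$. Thus
$$\frac{n\varepsilon}4M\le\sum_iC_i\,\mathbf 1\{C_i\ge\varepsilon,\ d_i\text{ large},\ d_i\ge C_i/(8t)\}.$$
Now $C_i$ is independent of $d_i$, and $\Pr(d_i\text{ large},\,d_i\ge z)\le2\varepsilon/(mz)$. So the right side has mean at most $2tn\cdot16t\varepsilon/m$. We obtain $\mathbb E[M]\le128t^2/m+2^{-m}+2n^{-1/3}$, and $2^{-m}\le2n^{-1/3}$.

**Part (c).** Let $\varepsilon=8\ln n/n<1$. A demand equals $1$ with probability $\varepsilon/2$ and $\varepsilon$ otherwise. Take $B=t\,\mathbb E[D]\le3n\varepsilon/4$.

At least $n/4$ agents receive less than $\varepsilon$. If $M\ge\varepsilon$, none of them has demand $1$. Lemma 4 with $b=c=\varepsilon$ gives $\Pr(M\ge\varepsilon)\le(1-\varepsilon/2)^{n/4}\le1/n$. Hence $\mathbb E[M]\le\varepsilon+1/n$. ∎

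The size of these gaps depends on specially chosen distributions, but at $\alpha=0$ the existence of a gap does not. A one-bit checksum gives a strict improvement for every continuous positive density.

**Theorem 5.** *Let $\alpha=0$ and $t\in(0,1)$. Let demands be i.i.d. with a continuous density that is positive on $(0,1)$, and let $B=t\,\mathbb E[D]$. Put $\mu(C)=\mathbb E[\min\{d,C\}]$ and define $C^*$ by $\mu(C^*)=t\mu(1)$. As $n\to\infty$, the optimal value over obviously IC or non-bossy IC mechanisms tends to $C^*$, whereas deterministic cap mechanisms achieve $\liminf\mathbb E[M]>C^*$.*

*Proof.* Posting a cap slightly below $C^*$ while supplies last approaches the value $C^*$. For the converse, fix $C^*<c<v<1$. In the notation of Lemma 4,
$$|\mathcal R|\ge\sum_i\min\{d_i,c\}-B\ge n\big(\mu(c)-\mu(C^*)\big)/2$$
with probability tending to one. If $M\ge v$, every agent in $\mathcal R$ has demand at most $c/v<1$. Lemma 4 gives $\Pr(M\ge v)\to0$ uniformly over the two classes.

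For the improvement, let $C_\pm=C^*\pm\Delta$ and choose $b$ with
$$\Pr(d>b)=\frac{\mu(C_+)-\mu(C_-)}{4\Delta}.$$
As $\Delta\to0$, the right side tends to $\Pr(d>C^*)/2$. So $C_+<b<C_-/C_+$ for small $\Delta$.

Consider two assignments. The first gives cap $C_+$ to demands above $b$ and cap $C_-$ to the rest, and the second swaps the caps. Each has expected cost $(\mu(C_-)+\mu(C_+))/2$ per agent. This is less than $\mu(C^*)$ by strict concavity. Multiply both caps by $1+\varepsilon$, with $\varepsilon>0$ small enough that both costs remain below $\mu(C^*)$ and both caps remain below $1$.

Use (3) with $q=2$ and $h_i=\mathbf 1\{d_i>b\}$, and offer agent $i$ the higher cap exactly when $g_i=1$. Then $S=0$ gives the first assignment and $S=1$ gives the second. Replace $i$'s cap by zero if the other agents would consume more than $B-1$ under either assignment. This is a feasible cap mechanism, and with probability tending to one no cap is replaced.

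The first assignment gives $M\ge(1+\varepsilon)C_+$, because $b<C_-/C_+$. The second gives $M\ge(1+\varepsilon)C_-$. Each occurs with probability $1/2$, so the better value of the seed achieves at least $(1+\varepsilon)C^*-o(1)$. ∎

## 7. Conclusion

When demands are private, the timing of reports matters even in a large market with predictable total demand. With overage penalty $\alpha>0$ and tightness $t\le1/2$, the optimal worst-case guarantee of a deterministic IC mechanism is $\Theta(\theta t^2)$. Deterministic mechanisms that are sequential, obviously IC, or non-bossy guarantee at most $e^{1-1/t}$.

The mechanisms attaining the square law rely on a low-probability event and may leave inventory unused. They also assume that agents care only about their own allocations. Two questions remain open: the exact large-market constant, which lies between $0.647$ and $\pi^2/6$, and whether the guarantee of Theorem 4(a) is compatible with Pareto efficiency.
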